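# A Short Proof of the Learning Capability of Two-Hidden-Layer Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang showed that a two-hidden-layer feedforward network (TLFN) with $2\sqrt{(m+2)N}$ sigmoid hidden neurons and $m$ outputs can learn any $N$ distinct samples with arbitrarily small error. We give a short proof that uses only partial fractions, Lagrange interpolation, and the fact that an even number of factors of one sign have a positive product. Every neuron of the second hidden layer is given by one explicit formula, and no quantizer neurons are needed. The method also removes the divisibility assumptions of the original proof and shows that fewer than $2\sqrt{mN}+3$ hidden neurons always suffice.**

***Index Terms*—Learning capability, partial fractions, polynomial interpolation, storage capacity, two-hidden-layer feedforward networks (TLFNs).**

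## I. Introduction

How many hidden neurons does a feedforward network need in order to fit $N$ arbitrary samples $(\mathbf x_i,\mathbf t_i)\in\mathbf R^n\times\mathbf R^m$ with distinct inputs? For sigmoid TLFNs with one output, Tamura and Tateishi [1] obtained the bound $N/2+3$. Huang [2] then proved that, for any divisor $L$ of $N$, hidden layers of widths $N/L+2L$ and $mL$ achieve arbitrarily small error. The choice $L=\sqrt{N/(m+2)}$, treated there as an integer, gives his bound of $2\sqrt{(m+2)N}$ hidden neurons.

The proof in [2] splits the samples into $L$ groups and has three stages. A rank theorem for sigmoid matrices, whose key step is taken from [1], shows that one group can be fitted. A nested-interval argument makes the same first layer work for all groups. Finally, $2L$ quantizer neurons, controlled by two large parameters, switch off each second-layer neuron outside its own group.

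Two later results are close to this theorem. Yun, Sra, and Jadbabaie [3] proved exact interpolation for the hard-tanh activation when the widths satisfy $4\lfloor d_1/2\rfloor\lfloor d_2/(2m)\rfloor\ge N$. Their construction already avoids quantizers. It tracks interleaved groups of samples through the linear and flat pieces of that activation and analyzes the signs of the solutions of the resulting linear systems. Madden [4] treated all analytic nonpolynomial activations, including the sigmoid, by computing the generic rank of a Jacobian. He obtained exact interpolation of generic inputs with about $2\sqrt{2mN}$ neurons.

In this paper, the three stages of [2] are replaced by the single formula (3) below. It rests on two observations. First, after a change of variable, a second-layer neuron can receive any polynomial of bounded degree divided by a fixed positive denominator. Fitting a group is then polynomial interpolation, and all groups share the same first layer automatically. Second, a monic polynomial whose roots are an even number of consecutive sample points is positive at all the other sample points. Subtracting a large multiple of it switches the neuron off outside its group and changes nothing inside.

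The ingredients have earlier sources. The projection, grouping, and rescaling of targets follow [1], [2]. The link between sigmoids and rational functions is well known [5]–[7]. Saturating a neuron by moving its weights in a direction that preserves the fitted values is used in [3]. The sign observation is the one behind Gale's evenness condition for cyclic polytopes [8]. Our contribution is to combine these into a direct proof for the sigmoid, which to our knowledge has not been done before.

Section II fixes the first hidden layer. Sections III-A and III-B prove Huang's theorem in the form established in [2], and Section III-C extends the bound to the values of $N$ and $m$ for which the widths in [2] are not integers. Section IV treats storage capacity, and Section V concludes.

## II. Preliminaries

### A. The Learning Problem for TLFNs

Let $g(u)=1/(1+e^{-u})$, an increasing bijection from $\mathbf R$ onto $(0,1)$. A TLFN with widths $(K,M)$ has $K+M$ hidden neurons and computes

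$$\mathbf f(\mathbf x)=\mathbf c_0+\sum_{p=1}^{M}\mathbf c_p\,g\Big(\beta_{p0}+\sum_{j=1}^{K}\beta_{pj}\,g(\mathbf w_j\cdot\mathbf x+b_j)\Big),\qquad \mathbf c_p\in\mathbf R^m .$$

Throughout, $\mathbf x_1,\dots,\mathbf x_N\in\mathbf R^n$ are distinct and the targets $\mathbf t_i=[t_{i1},\dots,t_{im}]^T$ are arbitrary. A TLFN of given widths *learns* these samples if, for every $\epsilon>0$, some choice of weights and biases gives $\|\mathbf f(\mathbf x_i)-\mathbf t_i\|<\epsilon$ for all $i$. Enlarging a layer preserves this property, since the extra neurons can be given zero outgoing weights.

### B. A Fixed First Hidden Layer

Finitely many hyperplanes do not cover $\mathbf R^n$, so some $\mathbf w$ is orthogonal to none of the differences $\mathbf x_i-\mathbf x_l$, $i\ne l$. Put $z=e^{-\mathbf w\cdot\mathbf x}$ and $z_i=e^{-\mathbf w\cdot\mathbf x_i}$, and number the samples so that

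$$0<z_1<z_2<\cdots<z_N .$$

Our first hidden layer always consists of the neurons

$$g(\mathbf w\cdot\mathbf x+\ln j)=\frac{j}{z+j},\qquad j=1,\dots,K. \tag{1}$$

Their common denominator $D(z)=(z+1)(z+2)\cdots(z+K)$ is positive for $z>0$.

*Lemma 2.1:* For every real polynomial $P$ of degree at most $K$, some second-layer neuron computes $g\big(P(z)/D(z)\big)$.

*Proof:* The roots of $D$ are simple and $\deg P\le\deg D$, so partial fractions give

$$\frac{P(z)}{D(z)}=\beta_0+\sum_{j=1}^{K}\beta_j\,\frac{j}{z+j}$$

with real coefficients. Take $\beta_0$ as the bias and $\beta_1,\dots,\beta_K$ as the weights. □

## III. Construction of the Networks

### A. One Neuron for One Group of Samples

*Lemma 3.1:* Let $K$ be even, let $V\subseteq\{1,\dots,N\}$ be a nonempty set of at most $K$ consecutive indices, and let $y_i\in(0,1)$ for $i\in V$. There is a second-layer neuron $\phi_T$, depending on a real parameter $T$, such that

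$$\phi_T(\mathbf x_i)=y_i\quad(i\in V),\qquad \lim_{T\to\infty}\phi_T(\mathbf x_i)=0\quad(i\notin V). \tag{2}$$

*Proof:* Let $R$ be the Lagrange polynomial, of degree less than $|V|$, with $R(z_i)=D(z_i)\,g^{-1}(y_i)$ for $i\in V$. Let $S(z)$ be the product of the factors $z-z_l$, $l\in V$, with one factor taken twice if $|V|$ is odd. The number of factors is even and at most $K$. By Lemma 2.1,

$$\phi_T(\mathbf x)=g\left(\frac{R(z)-T\,S(z)}{D(z)}\right) \tag{3}$$

is a second-layer neuron. If $i\in V$, then $S(z_i)=0$, so $\phi_T(\mathbf x_i)=y_i$. If $i\notin V$, then the factors of $S(z_i)$ are nonzero and all have the same sign, because $V$ is consecutive. Hence $S(z_i)>0$, and the argument of $g$ tends to $-\infty$. □

### B. Assembling the TLFN

*Theorem 3.1:* If $K$ is even and $KL\ge N$, then a TLFN with widths $(K,mL)$ learns any $N$ distinct samples.

*Proof:* Split $\{1,\dots,N\}$ into at most $L$ groups $V^{(p)}$, each of at most $K$ consecutive indices. Choose $C>2\max_{i,k}|t_{ik}|$. For each group $p$ and output $k$, let $\phi_T^{(p,k)}$ be the neuron of Lemma 3.1 for $V=V^{(p)}$ and $y_i=t_{ik}/C+1/2$. Let the $k$th output be

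$$f_k=-\frac C2+C\sum_p\phi_T^{(p,k)} .$$

Each index $i$ lies in exactly one group, so (2) gives $f_k(\mathbf x_i)\to t_{ik}$ as $T\to\infty$, for all of the finitely many pairs $(i,k)$. □

*Corollary 3.1 (Huang's theorem):* If $L$ divides $N$, then a TLFN with widths $(N/L+2L,\ mL)$ learns any $N$ distinct samples. For $L=\sqrt{N/(m+2)}$, it has $2\sqrt{(m+2)N}$ hidden neurons.

*Proof:* Apply Theorem 3.1 with $K$ the even one of $N/L$ and $N/L+1$, and note that $K\le N/L+2L$. □

This completes the proof of the result of [2], with at most one extra neuron in place of the $2L$ quantizer neurons. For $N=10\,000$ and $m=1$, the choice $K=L=100$ uses 200 hidden neurons, whereas $2\sqrt{3N}\approx346$.

### C. Removing the Integrality Assumption

Rounding $L$ can be costly when $m$ is large, because each additional group takes $m$ neurons. This issue is not considered in [2]. We settle it by letting a neuron with spare capacity serve two outputs.

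*Theorem 3.2:* For all positive integers $N$ and $m$, there is a TLFN with $H$ hidden neurons that learns any $N$ distinct samples, where

$$H\le2\sqrt{(m+2)N}\qquad\text{and}\qquad H<2\sqrt{mN}+3 .$$

*Proof:* Put $z_0=0$ and pick $\zeta_l\in(z_{l-1},z_l)$ for $l=1,\dots,N$. For any $K\ge1$, Lemma 2.1 provides the *step neuron* $\sigma_l=g\big(T(z-\zeta_l)/D(z)\big)$. As $T\to\infty$, its value at $\mathbf x_i$ tends to $1$ if $i\ge l$ and to $0$ otherwise.

Suppose first that $N\le4m$. Take $K=1$ and $\mathbf f=\sum_{l=1}^N(\mathbf t_l-\mathbf t_{l-1})\sigma_l$, with $\mathbf t_0=\mathbf 0$. This network learns the samples. It has $H=N+1\le2\sqrt{mN}+1$, and $H^2\le N^2+8N\le4(m+2)N$.

Now suppose that $N>4m$, so that $s=\sqrt{mN}$ satisfies $2<s<N/2$. Choose an even $K$ with $|K-s|\le1$. Then $K\ge2$ and $K-1<N/2$.

Read the cells $(i,k)$ of an $N\times m$ table column by column, and cut this list into $\lceil mN/K\rceil$ *runs* of at most $K$ cells. A run either lies in one column, or consists of a bottom part of one column and a top part of the next. Each such part has at most $K-1$ cells. Thus top parts lie in rows $i<N/2$, bottom parts lie in rows $i>N/2$, and no run meets a row twice.

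The conclusion of Lemma 3.1 holds for the set $V$ of rows met by any run. For a run in one column, $V$ is consecutive. For a run in two columns, the complement of $V$ is consecutive, so $S(z_i)$ has the same nonzero sign for all $i\notin V$, and we replace $S$ by $-S$ in (3) if necessary.

Let $a_{ik}>0$ be numbers to be chosen, and let $C>\max a_{ik}$. Give each run one neuron (3), with $y_i=a_{ik}/C$ for its cells $(i,k)$. Connect this neuron with weight $C$ to each output whose column the run meets. As $T\to\infty$, output $k$ at $\mathbf x_i$ tends to

$$a_{ik}+\delta_{ik}\,a_{i,k+1}\quad(i\le N/2),\qquad a_{ik}+\delta_{ik}\,a_{i,k-1}\quad(i>N/2). \tag{4}$$

Here $\delta_{ik}=1$ if the indicated neighboring cell exists and its run meets column $k$. Otherwise the second term is absent.

Choose $E>2\max|t_{ik}|$, and put $d_{ik}=(m+1-k)E$ for $i\le N/2$ and $d_{ik}=kE$ for $i>N/2$. We make (4) equal to $v_{ik}=t_{ik}+d_{ik}$. For $i>N/2$, set $a_{i1}=v_{i1}$ and $a_{ik}=v_{ik}-\delta_{ik}a_{i,k-1}$ for $k\ge2$. Since $0<v_{i1}<\cdots<v_{im}$, induction gives $0<a_{ik}\le v_{ik}$. For $i\le N/2$, do the same with the columns in reverse order. The offset vector $(d_{ik})_k$ depends only on whether $i>N/2$, so the output biases and the single step neuron $\sigma_{\lfloor N/2\rfloor+1}$ remove it in the limit.

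The resulting network learns the samples, and

$$H=K+\Big\lceil\frac{s^2}{K}\Big\rceil+1<2s+\frac{(K-s)^2}{K}+2<2s+3 .$$

Since $s<N/2$ and $N\ge5$, we also have $(2s+3)^2<4mN+6N+9<4(m+2)N$. □

## IV. Storage Capacity

By the first bound of Theorem 3.2, $Q$ hidden neurons, suitably divided between the two layers, store any $N\le Q^2/(4(m+2))$ distinct samples to any desired precision. This is the capacity statement of [2]. Since $H$ is an integer, the second bound gives the same conclusion whenever $Q\ge2$ and

$$N\le\frac{(Q-2)^2}{4m}.$$

With the widths of Theorem 3.1, the samples can even be stored with zero error. This addition uses Brouwer's theorem that every continuous map of a closed cube into itself has a fixed point. Let $t=(t_{ik})$, let $\Omega$ be the cube of arrays $\tau$ with $\|\tau-t\|_\infty\le1$, and fix $C>2(\|t\|_\infty+1)$. Let $F_T(\tau)$ be the array of outputs at the sample inputs when the construction is run with targets $\tau$. The polynomials $R$ depend continuously on $\tau$, so their values at the $z_i$ are bounded on $\Omega$, while $S$ and $D$ do not depend on $\tau$. Hence $F_T$ is continuous and $F_T(\tau)\to\tau$ uniformly on $\Omega$. For large $T$, the map $\tau\mapsto t+\tau-F_T(\tau)$ therefore sends $\Omega$ into itself, and at a fixed point we have $F_T(\tau)=t$.

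## V. Conclusion

Huang's theorem follows from the explicit neuron (3), in which one polynomial fits a group of samples and a second polynomial suppresses all the others. The proof needs no rank theorem for sigmoid matrices, no perturbation of biases, and no quantizers, and it takes a single limit. The first hidden layer (1) depends neither on the targets nor on the required precision. The same neuron yields the bound $2\sqrt{(m+2)N}$ for every $N$ and $m$, together with the bound $2\sqrt{mN}+3$.
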